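\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, booktabs}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Which Improvements of the Benjamini-Hochberg Procedure Inherit Its Validity?}
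\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks whether closed BH, a recent uniform improvement of the method of Benjamini and Hochberg (BH), controls the False Discovery Rate (FDR) wherever BH does. It does not. Under reverse martingale dependence, where BH has FDR exactly $\pi_0\alpha$, closed BH can fail at every level $\alpha\leq 1/8$. Its worst-case FDR there is $(\frac12+o(1))\,\alpha\log(1/\alpha)$, a rate reached with independent uniform null p-values. Under the minimal sufficient condition of BH, its FDR can be arbitrarily close to one. We bound the gain of any symmetric method that is valid under the latter condition, with a nearly sharp bound for methods that rely only on the p-values they reject. Finally, we present \emph{guarded BH}, a closed-form uniform improvement of BH that is valid under both positive regression dependence and reverse martingale dependence. It rejects everything closed BH rejects whenever a simple check on the data is passed.
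\end{abstract}

\section{Introduction}

The procedure of \citet{BH1995} owes much of its popularity to the range of situations in which it controls the False Discovery Rate (FDR). Two classical arguments take it beyond independence. \citet{BY2001} showed that its FDR is at most $\pi_0\alpha$, with $\pi_0$ the proportion of true hypotheses, under Positive Regression Dependency on a Subset (PRDS). The optional stopping argument of \citet{STS2004} gives an FDR of exactly $\pi_0\alpha$, and \citet{HJ2015} showed that it applies throughout their reverse martingale model.

The factor $\pi_0$ leaves room for methods that reject everything BH rejects, and sometimes more. Minimally Adaptive BH \citep[MABH;][]{SG2017} uses a very small part of this room. \citet{Goeman2026} used the e-Closure principle of \citet{Xu2025} to build a family of ``BH-like'' methods valid under PRDS. One of these, \emph{closed BH}, gains appreciably over BH. \citet{Ramdas2026} obtained other uniform improvements by anchoring an e-collection at the BH set.

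A researcher who replaces BH by such a method keeps every discovery, but does that researcher also keep every guarantee? \citet{Goeman2026} wrote down a minimal sufficient condition for each of BH and closed BH, found the two to behave alike in simulations, and left the robustness of closed BH open. We ask the question one distribution at a time: if BH has FDR at most $\pi_0\alpha$, must its improvement have FDR at most $\alpha$?

For closed BH the answer is no, even in the reverse martingale model, and we find the worst-case FDR in that model with its leading constant. Closed BH lets small p-values decide the fate of larger ones, so it looks ahead in the filtration. Even a look-ahead of a few ranks is costly when it is available at many ranks. For this reason the problem cannot be solved within the BH-like family without giving up most of the gain. It can be solved outside the family, by allowing the method to look ahead only once.

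Earlier negative results are of a different kind. \citet{HJ2015} showed that plug-in adaptive methods can fail in the reverse martingale model, but those methods can fail under PRDS as well. \citet{Su2018} showed that, with independent nulls, adversarial non-null p-values can raise the FDR of BH itself to order $\alpha\log(1/\alpha)$. We borrow the idea of such an adversary, but restrict it so far that BH stays exact at every level. The Gaussian examples of \citet{Dobriban2026} and \citet{Lei2026} also concern failures of BH itself. None of our results contradicts the theorems of \citet{Goeman2026}.

Section \ref{sec: setting} recalls the methods and the conditions, and Section \ref{sec: gain} describes when closed BH makes additional rejections. Sections \ref{sec: RM} and \ref{sec: MSC} treat the reverse martingale model and the minimal sufficient condition. Section \ref{sec: guarded} presents guarded BH. The longer proofs are in Appendix \ref{sec: proofs}. Table \ref{tab: overview} gives an overview of the results.

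\begin{table}[!ht]
\centering
\caption{Worst-case FDR at nominal level $\alpha$, over all numbers of hypotheses. The $o(1)$ refers to $\alpha\to0$. Padded BH and guarded BH are defined in Sections \ref{sec: MSC} and \ref{sec: guarded}.} \label{tab: overview}
\begin{tabular}{lccc}
\toprule
Method & PRDS & Reverse martingale & Minimal condition of BH \\
\midrule
BH & $\alpha$ & $\alpha$ & $\alpha$ \\
closed BH & $\alpha$ & $(\frac12+o(1))\,\alpha\log(1/\alpha)$ & $1$ \\
guarded BH & $\alpha$ & $\alpha$ & no guarantee \\
padded BH & $\alpha$ & $\alpha$ & $\alpha$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Methods and conditions} \label{sec: setting}

Throughout, $m\geq4$ and $0<\alpha<1/2$. Random quantities are mostly written in boldface. The p-values are $\p=(\p_1,\ldots,\p_m)$, with order statistics $\p_{(1)}\leq\ldots\leq\p_{(m)}$ and $\p_{(0)}=0$. The set $\I_r$ indexes the $r$ smallest. The true hypotheses form a set $N$ of size $n$, and $\pi_0=n/m=1-\pi_1$. Let $t_k=k\alpha/m$ and
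\[
\bb=\max\{k\colon \p_{(k)}\leq t_k\},\qquad \bb'=\max\{k\colon \p_{(k)}\leq k\alpha/(m-1)\}.
\]
These are the numbers of BH rejections at levels $\alpha$ and $\alpha'=m\alpha/(m-1)$. For $n\geq1$ and $t>0$, let
\[
\V(t)=|\{i\in N\colon \p_i\leq t\}|,\qquad \M(t)=\frac{\V(t)}{nt}.
\]

A \emph{method} rejects $\I_\br$, where $\br$ is a symmetric function of $\p$. Its false discovery proportion is $\FDP=|\I_\br\cap N|/(\br\vee1)$, and $\FDR=\E(\FDP)$. A method \emph{contains BH} if always $\br\geq\bb$. It is \emph{monotone} if $\br$ is coordinatewise non-increasing in $\p$. It is \emph{self-contained} if $\br$ does not decrease when the p-values outside $\I_\br$ are replaced by 1.

A BH-like method \citep{Goeman2026} is given by integer horizons $k\leq r_{k,s}\leq m$, for $1\leq k,s\leq m$, that are non-decreasing in $k$. We write $d=m-s$. The horizons are $r_{k,m}=m$ for $d=0$, and $r_{k,s}=k$ for $d\geq1$ and $k\leq d+1$. The remaining ones must satisfy
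\begin{equation} \label{eq: g}
r_{k,s}\leq g_{k,s}=m\wedge\frac{d(k-d-1)\,r_{k-1,s}}{d(k-d)-r_{k-1,s}},
\end{equation}
where $g_{k,s}=m$ if the denominator is not positive. The thresholds are $a_{k,s}=k\alpha/s$ if $r_{k,s}=k$, and otherwise
\[
a_{k,s}=\frac{(k-d)\,r_{k,s}\,\alpha}{(r_{k,s}-d)\,s}.
\]
Call $k\geq1$ a \emph{witness} for $r$ at step $s$ if $k\leq r\leq r_{k,s}$ and $\p_{(k)}\leq a_{k,s}$. Then $\br$ is the largest $r$ that has a witness at every step $s=1,\ldots,m$, or zero if there is none. Such methods are clearly monotone and self-contained. Closed BH, whose number of rejections we denote by $\bar\br$, takes the free horizons with $k<m$ to be
\[
r_{k,s}=\big\lfloor g_{k,s}\wedge ks/(m-k)\big\rfloor.
\]

Directly from the definition, $a_{k,s}\leq k\alpha/s$, with strict inequality if $s<m$ and $r_{k,s}>k$. We need three further facts, which are Lemma 7, Proposition 16 with its proof, and Lemma 11 of \citet{Goeman2026}.

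\begin{theorem}[Goeman] \label{thm: Goeman}
For every BH-like method the following hold.
\begin{enumerate}
\item[(i)] The threshold $a_{k,s}$ is non-decreasing in $k$.
\item[(ii)] The method contains BH at all levels if and only if $r_{k,s}\leq ks/(m-k)$ for all $k,s<m$ with $k+s>m+1$. In that case $a_{k,s}\geq t_k$ for all $k$ and $s$.
\item[(iii)] If $\br\geq1$ and $n\geq1$, then $\FDP\leq\alpha\M(a_{k,n})$ for some witness $k$ for $\br$ at step $n$.
\end{enumerate}
\end{theorem}

We call the methods in (ii), which include closed BH, \emph{BH-like improvements}. They satisfy
\begin{equation} \label{eq: horizon}
1/r_{k,s}\geq 1/k-1/m\qquad\textrm{for all $k$ and all $s<m$}.
\end{equation}
A witness at step $m-1$ is at most $\bb'$, so they also satisfy
\begin{equation} \label{eq: size}
\br\,(m-\bb')\leq m\bb'.
\end{equation}

Null p-values are always assumed valid, i.e., $\P(\p_i\leq t)\leq t$ for $i\in N$. We compare three further conditions. Let $\F_t$ be the $\sigma$-field generated by the events $\{\p_j\leq u\}$ with $u\geq t$ and $1\leq j\leq m$.

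\begin{assumption}[PRDS] \label{ass: PRDS}
For every $i\in N$ and every increasing set $D$, $\P(\p\in D\mid\p_i=x)$ is non-decreasing in $x$.
\end{assumption}

\begin{assumption}[Reverse Martingale] \label{ass: RM}
For every $i\in N$ and $0<u<t\leq1$,
\[
\P(\p_i\leq u\mid\F_t)=(u/t)\,1\{\p_i\leq t\}.
\]
\end{assumption}

\begin{assumption}[Minimal Sufficient Condition of BH] \label{ass: MSC}
The FDR of BH at level $\alpha$ is at most $\pi_0\alpha$.
\end{assumption}

Assumption \ref{ass: MSC} is a restatement of condition (12) of \citet{Goeman2026}, and each of the other two implies it. For Assumption \ref{ass: RM} the argument is short. Reveal the p-values from large to small. A \emph{stopping time} is a random $\bt$ with finitely many values in $(0,1]$ such that $\{\bt\geq t\}\in\F_t$ for all $t$. As $t$ decreases, $\M(t)$ is a martingale starting from 1, so $\E\M(\bt)=1$. The threshold $t_{\bb\vee1}$ is a stopping time, and the FDP of BH equals $\pi_0\alpha\M(t_{\bb\vee1})$. So BH has FDR exactly $\pi_0\alpha$, and the same argument applies at any other level.

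MABH rejects $\I_{\bb'}$ if $\bb>0$, and nothing otherwise. It is therefore also valid under Assumption \ref{ass: RM}: its FDR is at most $\pi_0\alpha'\leq\alpha$ if $n<m$, and $\P(\bb>0)=\alpha$ if $n=m$.

\section{The gain of closed BH} \label{sec: gain}

The horizons of closed BH are defined recursively, so we first extract explicit information about them. Because of the rounding, $r_{k,s}$ stays equal to $k$ until $k$ is about $2d$. After that it grows by at least two at a time, as far as its other bounds allow.

\begin{lemma} \label{lem: horizons}
For closed BH and $d=m-s\geq1$,
\begin{enumerate}
\item[(i)] $r_{k,s}=k$ if $k\leq 2d-2$;
\item[(ii)] $r_{k,s}\geq\min\{r_{k-1,s}+2,\ \lfloor ks/(m-k)\rfloor,\ m\}$ if $2d+1\leq k<m$.
\end{enumerate}
\end{lemma}

It follows that closed BH will add a group of up to about $r^2/(4m)$ p-values that BH has narrowly missed. This will drive the lower bounds of Section \ref{sec: RM}.

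\begin{lemma} \label{lem: gain}
Let $j\geq1$ and $2j+2\sqrt{m(j+2)}\leq r\leq m$. If $\p_{(r-j)}\leq t_{r-j}$ and $\p_{(r)}\leq t_{r+2}$, then $\bar\br\geq r$.
\end{lemma}

In the other direction, closed BH is contained in an ordinary step-up procedure. Define
\begin{equation} \label{eq: stepup}
c_k=1\wedge\frac{k\alpha}{m-\lceil k/2\rceil-1},\qquad \bb^+=\max\{k\colon\p_{(k)}\leq c_k\}.
\end{equation}

\begin{lemma} \label{lem: stepup}
$\bar\br\leq\bb^+$.
\end{lemma}

\begin{proof}
Let $\bar\br\geq1$ and take $d=\lceil\bar\br/2\rceil+1\leq m-1$. By Lemma \ref{lem: horizons}(i), the only possible witness for $\bar\br$ at step $m-d$ is $\bar\br$ itself, with threshold $\bar\br\alpha/(m-d)$.
\end{proof}

\section{Reverse martingale dependence} \label{sec: RM}

We start with a simple model, the \emph{ladder model}. It has $1\leq m_1\leq m-3$ false hypotheses and $n=m-m_1$ independent uniform null p-values. The $i$th false hypothesis has p-value
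\begin{equation} \label{eq: ladder}
\begin{cases}
0 & \textrm{if some null p-value lies in $(t_{i+2},\alpha']$;}\\
t_{i+2} & \textrm{otherwise.}
\end{cases}
\end{equation}
Whether this p-value is at most $t$ can be read off from the null p-values above $t$. So $\F_t$ is generated by the nulls alone, and Assumption \ref{ass: RM} holds.

Suppose just one null p-value is below $\alpha'$. As $t$ decreases, the non-null p-values are revealed one by one, each just in time to keep BH from stopping. When the null p-value is revealed, BH has missed it by less than two critical values, and the remaining non-null p-values drop to zero. A method that forgives such a near miss makes a false rejection, wherever on the ladder this happens.

Say that a method \emph{overshoots} at rank $k$ if there is a value of $\p$ with $\br=k$ and $\p_{(k)}\geq t_{k+2}$. Let $G$ be the set of such ranks. Every rank in $G$ has a price.

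\begin{theorem} \label{thm: ladder}
Take a monotone, self-contained method that contains BH and satisfies \eqref{eq: size}. In the ladder model,
\[
\FDR\geq\pi_0\alpha\,(1-\alpha')^{n-1}\bigg(1+\sum_{k\in G,\ 2\leq k\leq m_1+1}\Big(\frac1{k-1}-\frac1m\Big)\bigg).
\]
\end{theorem}

The slack left by BH pays for only a few ranks.

\begin{corollary} \label{cor: few ranks}
If a BH-like improvement controls FDR under Assumption \ref{ass: RM} at all levels, then for every $1\leq k\leq m-3$ it overshoots at no more than $mk^2/(m-k)^2$ of the first $k$ ranks.
\end{corollary}

For $k$ small relative to $m$, this is a fraction of about $k/m$ of these ranks. At all other ranks the largest rejected p-value exceeds the BH critical value by less than $2\alpha/m$, if at all. Closed BH, in contrast, forgives a near miss at every rank from about $4\sqrt m$ onwards, by Lemma \ref{lem: gain}. The sum in Theorem \ref{thm: ladder} can then be about $\frac12\log m$, and $m$ can be nearly $1/\alpha$. The next theorem says that no other reverse martingale model is asymptotically worse.

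\begin{theorem} \label{thm: rate}
Under Assumption \ref{ass: RM}, every BH-like improvement has
\[
\FDR\leq\frac\alpha2\log\frac1\alpha+7\alpha
\]
for all $m$. For closed BH, the supremum of the FDR over all $m$ and all distributions satisfying Assumption \ref{ass: RM} is
\[
\Big(\frac12+o(1)\Big)\,\alpha\log\frac1\alpha\qquad\textrm{as $\alpha\to0$}.
\]
This remains true if the null p-values are required to be independent.
\end{theorem}

The failure is not restricted to very small levels, and it does not vanish as $m$ grows. The proof of the next result replaces the single null p-value of the ladder model by a block of equal ones. The excess it establishes at conventional levels is small; we have not tried to maximize it.

\begin{theorem} \label{thm: fixed level}
For every $\alpha\leq1/8$ there is a sequence of distributions satisfying Assumption \ref{ass: RM} along which closed BH has $\liminf_{m\to\infty}\FDR>\alpha$.
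\end{theorem}

\section{The minimal sufficient condition} \label{sec: MSC}

Under Assumption \ref{ass: RM} the FDR of closed BH is at least small when $\alpha$ is small. Validity of BH alone gives no such protection, even if it holds at all levels.

\begin{proposition} \label{prop: one}
For every $\alpha$ there is a sequence of distributions under which BH at level $q$ has FDR at most $\pi_0q$ for every $0<q<1$, while the FDR of closed BH at level $\alpha$ tends to 1 as $m\to\infty$.
\end{proposition}

The proof adapts the harmonic construction known from the study of arbitrary dependence \citep{GuoRao2008}. It places p-values in the narrow gap between the thresholds of closed BH and those of MABH, so the example is far from any practical situation. It does show that the minimal sufficient condition of BH does not imply that of closed BH, even approximately.

Some improvement of BH is possible under Assumption \ref{ass: MSC}. Let \emph{padded BH} reject
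\[
\br=m\wedge\Big(\bb+\Big\lfloor\frac{\alpha\bb^2}{m-\alpha\bb}\Big\rfloor\Big)
\]
hypotheses. If $\bb\geq1$, then $1/\bb-1/\br\leq\alpha/m$. So its FDP exceeds that of BH by at most $|\I_\bb\setminus N|(1/\bb-1/\br)\leq\pi_1\alpha$, and its FDR is at most $\alpha$. We claim no novelty for this rule. It is an augmentation in the sense of \citet{vdL2004}, and its validity is the anchoring argument of \citet{Ramdas2026} with constant auxiliary e-values. What is new is that so crude a rule is nearly the best self-contained one.

\begin{theorem} \label{thm: limit}
Suppose a method contains BH and controls FDR at level $\alpha$ under Assumption \ref{ass: MSC}. Then, for every value of $\p$ with $\bb\geq1$,
\begin{enumerate}
\item[(i)] $(\br-\bb)/\br<\bb/(m-1)$, and in particular $\br=\bb$ if $\bb(\bb+1)<m$;
\item[(ii)] if the method is self-contained and $\bb<m/2$, then
\[
\br\leq\bb+\frac{\alpha\bb^2}{(1-\alpha)m}.
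\]
\end{enumerate}
\end{theorem}

Neither part assumes monotonicity. \citet[Proposition 18]{Goeman2026} noticed that closed BH does not improve on MABH below $\sqrt m$ rejections. By part (i), the same barrier applies to every symmetric improvement that relies only on the validity of BH. By part (ii), the gain of padded BH before rounding is within a factor $1-\alpha$ of the best possible for a self-contained method. Table \ref{tab: data} shows how closely this determines the number of rejections in real data.

\begin{table}[!ht]
\centering
\caption{Numbers of rejections for the three large data sets in Table 1 of \citet{Goeman2026}, from which the BH and closed BH counts are taken. ``Bound'' is the maximum allowed by Theorem \ref{thm: limit}(ii).} \label{tab: data}
\begin{tabular}{lcccccc}
\toprule
Dataset & $m$ & $\alpha$ & BH & padded BH & Bound & closed BH\\
\midrule
PVALUES & 4289 & 0.05 & 767 & 773 & 774 & 801\\
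 & & 0.1 & 1139 & 1170 & 1172 & 1214\\
VANDEVIJVER & 4919 & 0.05 & 1340 & 1358 & 1359 & 1412\\
 & & 0.1 & 1728 & 1790 & 1795 & 1856\\
GOLUB & 7128 & 0.05 & 1249 & 1260 & 1260 & 1275\\
 & & 0.1 & 1605 & 1641 & 1645 & 1688\\
\bottomrule
\end{tabular}
\end{table}

\section{Guarded BH} \label{sec: guarded}

The gain in Theorem \ref{thm: limit}(ii) carries a factor $\alpha$ that the gain of closed BH does not. We now show that this factor can be avoided while keeping both classical guarantees of BH.

In the ladder model, closed BH offers a new opportunity for a false rejection at every rank. The remedy is to fix a single candidate threshold by a stopping time, and to abandon it for good if BH does not stop soon afterwards. We take the candidate from the step-up procedure \eqref{eq: stepup}. Let
\[
\bt^+=c_{\bb^+\vee1},\qquad u_k=t_k\,(1+k/m).
\]
\emph{Guarded BH} rejects $\bb^+$ hypotheses if the \emph{guard}
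\begin{equation} \label{eq: guard}
\bt^+\leq u_\bb
\end{equation}
holds, and $\bb$ hypotheses otherwise. It contains BH, and needs only two step-up passes after sorting. Using the BH count to relax the threshold goes back to two-stage methods such as that of \citet{BKY2006}.

\begin{theorem} \label{thm: guarded}
Under Assumption \ref{ass: PRDS} or Assumption \ref{ass: RM}, guarded BH has
\[
\FDR\leq(1-\pi_1^2)\,\alpha.
\]
Whenever \eqref{eq: guard} holds, it rejects every hypothesis that closed BH rejects.
\end{theorem}

The guard holds if the p-values thin out quickly enough beyond the BH threshold.

\begin{proposition} \label{prop: guard holds}
Suppose the empirical distribution function of the p-values converges uniformly in probability to a concave $F$. Suppose $F(\alpha\beta)=\beta$ for some $0<\beta<1$, that $F$ is differentiable at $\alpha\beta$, and that $\gamma=\alpha F'(\alpha\beta)$ satisfies
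\[
\gamma<\frac{1-\beta}{2+\beta+\beta^2}.
\]
Then guarded BH contains the closed BH set with probability tending to one.
\end{proposition}

Here $\beta$ is the limiting proportion of BH rejections. In a two-groups model, $\gamma$ is the ratio of the tail-area FDR to the local FDR at the BH threshold. For small $\beta$ the condition is roughly $\gamma<1/2$. For one-sided normal tests with $\pi_0=0.8$, effect size 3 and $\alpha=0.05$, we have $\beta\approx0.15$ and $\gamma\approx0.21$, against a bound of about $0.39$.

\begin{remark}
Guarded BH is not monotone, since lowering a p-value may raise $\bt^+$ and break the guard. It has the other properties required in Theorem \ref{thm: ladder}; in particular, \eqref{eq: guard} gives $\br\leq\bb(1+\bb/m)$, which implies \eqref{eq: size}. For large $m$ it overshoots at every rank $4\sqrt m\leq k\leq m/2$, as is seen from the vector with $k-1$ zeros, one entry $t_{k+2}$, and ones elsewhere. Monotonicity can therefore not be dropped from Theorem \ref{thm: ladder}.
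\end{remark}

\section{Discussion}

A uniform improvement is always relative to a class of distributions. BH is valid under both PRDS and reverse martingale dependence, but closed BH separates the two. Within the BH-like family, validity under both leaves room for a gain at only a few of the lower ranks. Guarded BH keeps both guarantees and, under the condition of Proposition \ref{prop: guard holds}, all of the gain of closed BH. If nothing is assumed beyond the validity of BH, a self-contained method can do little more than pad the BH set, unless BH already rejects half of the hypotheses.

Guarded BH has its own costs. It is not monotone. It falls back to BH when the guard fails, so it does not uniformly improve closed BH. Our proof of its validity uses PRDS in the original form of \citet{BY2001}, whereas closed BH needs only the weaker form that conditions on $\p_i\leq x$ \citep{BR2008}. The proof does apply with any stopping time $\bt^+\geq t_{\bb\vee1}$, and other choices may pass the guard more often.

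Our counterexamples are constructed. In all of them the non-null p-values depend on the null p-values in an unfavorable way. They do not settle how closed BH behaves for correlated two-sided normal tests, or under Assumption \ref{ass: RM} when the non-null p-values are independent of the null ones. They do show that validity of closed BH in a new model needs its own proof, and cannot be deduced from the validity of BH alone.

\appendix

\section{Deferred proofs} \label{sec: proofs}

\begin{proof}[Proof of Lemma \ref{lem: horizons}]
Let $k\geq d+2$ and write $r=r_{k-1,s}\geq k-1$. If the denominator in \eqref{eq: g} is positive, then $d\geq2$, and the fraction in \eqref{eq: g} exceeds $r$ by
\[
\frac{r(r-d)}{d(k-d)-r}.
\]
This is increasing in $r$. At $r=k-1$ the denominator equals $(k-d-1)(d-1)$, and the expression equals $(k-1)/(d-1)$.

For (i), the case $k\leq d+1$ holds by definition. For $d+2\leq k\leq2d-2$ we have $(k-1)/(d-1)<2$, so $r_{k-1,s}=k-1$ implies $\lfloor g_{k,s}\rfloor\leq k$. The claim follows by induction. For (ii), either $g_{k,s}=m$, or $g_{k,s}-r\geq(k-1)/(d-1)\geq2$.
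\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: gain}]
Let $\ell=r-2j$, so that $\ell^2\geq4m(j+2)$. We find a witness for $r$ at every step. At step $m$, take $r-j$.

Let $1\leq d\leq\ell/2$. For $\ell<k\leq\ell+j$ we have $k\geq2d+1$, $m-k\geq j$, and
\[
\frac{ks}{m-k}-k=\frac{k(k-d)}{m-k}\geq\frac{\ell^2}{2m}\geq j.
\]
Write $e_k=r_{k,s}-k\geq0$. Lemma \ref{lem: horizons}(ii) gives $e_k\geq(e_{k-1}+1)\wedge j$ for these $j$ values of $k$. Hence $e_{\ell+j}\geq j$, i.e., $r_{r-j,s}\geq r$. Since $\p_{(r-j)}\leq t_{r-j}\leq a_{r-j,s}$, the rank $r-j$ is a witness.

Let $d\geq(\ell+1)/2$. Then $\ell-1\leq2d-2$. By Theorem \ref{thm: Goeman}(i) and Lemma \ref{lem: horizons}(i),
\[
a_{r,s}\geq a_{\ell-1,s}=\frac{(\ell-1)\alpha}{m-d}\geq\frac\alpha m\Big(\ell-1+\frac{\ell^2-1}{2m}\Big)\geq\frac\alpha m(\ell+2j+2)=t_{r+2}.
\]
So $r$ is a witness.
\end{proof}

In the ladder arguments we use that
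\begin{equation} \label{eq: miss}
t_{k+1}>k\alpha/(m-1)\qquad\textrm{for $k<m-1$}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: ladder}]
Let $A_1$ be the event that one null p-value lies in $(0,t_1)$ and the others exceed $\alpha'$. For $2\leq k\leq m_1+1$, define $A_k$ in the same way with the interval $(t_{k+1},t_{k+2})$. These events are disjoint, and each has probability $\pi_0\alpha(1-\alpha')^{n-1}$.

On $A_1$, the $i$th non-null p-value equals $t_{i+2}$ and has rank $i+1$. By \eqref{eq: miss}, $\bb=\bb'=1$. By \eqref{eq: size}, $\br=1$, so $\FDP=1$.

On $A_k$ with $k\geq2$, the first $k-1$ non-null p-values are zero and the small null p-value has rank $k$. For $i\geq k$, the $i$th non-null p-value equals $t_{i+2}$ and has rank $i+1$. By \eqref{eq: miss}, $\bb'=k-1$.

Suppose $k\in G$. Take a vector at which the method overshoots at rank $k$, and replace its $m-k$ largest entries by 1. The method still makes at least $k$ rejections. On $A_k$, the sorted $\p$ is coordinatewise at most this sorted vector, so $\br\geq k$ by monotonicity. The small null p-value is then rejected, and \eqref{eq: size} gives $\FDP\geq1/\br\geq1/(k-1)-1/m$. Summing over the events gives the result.
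\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: few ranks}]
A BH-like method depends on $\p$ and $\alpha$ only through $\p/\alpha$. So a rank that is in $G$ at one level is in $G$ at all smaller levels. Step $m$ shows that $1\notin G$. Apply Theorem \ref{thm: ladder} with $m_1=k$, divide by the level, and let the level tend to zero. This gives
\[
|G\cap\{1,\ldots,k\}|\Big(\frac1k-\frac1m\Big)\leq\frac1{\pi_0}-1=\frac k{m-k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: rate}]
For the lower bound, let $L=\log(1/\alpha)$, and take the ladder model with $m=\lfloor1/(\alpha L)\rfloor$ and $m_1=\lfloor m/L\rfloor$. For small $\alpha$, all thresholds are at most $m\alpha<1$. Let $4\sqrt m\leq k\leq m_1$, and consider the vector with $k-1$ zeros, one entry $t_{k+2}$, and ones elsewhere. By Lemma \ref{lem: gain} with $j=1$, closed BH rejects exactly $k$ hypotheses there, so $k\in G$. As $\alpha\to0$, both $\pi_0$ and $(1-\alpha')^{n-1}$ tend to 1. The sum in Theorem \ref{thm: ladder} is at least $\log(m_1/\sqrt m)-O(1)=(\frac12+o(1))L$.

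For the upper bound we may assume $1\leq n<m$. Indeed, $\br\geq1$ implies $\bb\geq1$ by step $m$, so $\FDR\leq\alpha$ if $n=m$. We first compare the method to a stopping time, and then bound the remainder separately for small and large $\br$.

Say that a vector \emph{supports} $r\geq1$ if, for that vector, $r$ has a witness at every step $s<m$. Let $\p\vee t$ be the coordinatewise maximum, which is $\F_t$-measurable. If $\p\vee t$ supports $r$, then so does $\p$, and step $m-1$ gives $t\leq r\alpha/(m-1)<1$. Let $\bt$ be the largest $t$ among the thresholds $a_{k,s}$ with $s<m$ for which $\p\vee t$ supports some $r$. If there is none, let $\bt=t_1$, which is smaller than all these thresholds. Then $\bt$ is a stopping time.

Suppose $\br\geq1$. Choose a witness $k_s$ for $\br$ at each step $s<m$. Let $a^*$ be the smallest of the thresholds $a_{k_s,s}$, and let $k^*$ be the corresponding witness. Then $\p\vee a^*$ supports $\br$, so $\bt\geq a^*\geq\p_{(k^*)}$. By \eqref{eq: horizon}, the proportion of rejected p-values above $\bt$ is therefore at most $(\br-k^*)/\br\leq k^*/m\leq\br/m$.

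Next, $\p$ supports no $r>\br$, because a witness for $\br$ at step $m$ is also a witness for every larger $r$. Hence $\bt\leq\br\alpha/(m-1)\leq\br\alpha/n$, and $\V(\bt)/\br\leq\alpha\M(\bt)$. Together these give $\FDP\leq\alpha\M(\bt)+\br/m$, and so
\begin{equation} \label{eq: split}
\FDP\leq\alpha\M(\bt)+\min(\br/m,\FDP).
\end{equation}
This also holds if $\br=0$. The first term has expectation $\alpha$. Below, $k$ is the witness from Theorem \ref{thm: Goeman}(iii) and $a=a_{k,n}\leq\br\alpha/n$.

Suppose $1\leq\br\leq m/2$. The only possible witness at step $m-\br$ is $\br$, so $\p_{(\br)}\leq\br\alpha/(m-\br)\leq\alpha$. Let $\mathbf y=\V(\alpha)/n=\alpha\M(\alpha)\in[0,1]$. Then
\[
\min(\br/m,\FDP)\leq\sqrt{\FDP\cdot\br/m}\leq\sqrt{\V(\alpha)/m}\leq\sqrt{\mathbf y}.
\]
Also $\FDP\leq\alpha\M^*$, where $\M^*=\sup_{0<t\leq\alpha}\M(t)$. If $a\leq\alpha$, this is Theorem \ref{thm: Goeman}(iii). If $a>\alpha$, then $\br>n$ and $\FDP\leq\V(\alpha)/n=\alpha\M(\alpha)$. The maximal inequality for non-negative martingales gives $\P(\alpha\M^*>x\mid\F_\alpha)\leq\mathbf y/x$. Hence
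\[
\E\big(\min(\sqrt{\mathbf y},\alpha\M^*)\mid\F_\alpha\big)\leq\int_0^{\sqrt{\mathbf y}}\min(1,\mathbf y/x)\,dx=\mathbf y+\frac{\mathbf y}2\log\frac1{\mathbf y}.
\]
The right-hand side is concave in $\mathbf y$, and $\E\mathbf y=\alpha$. So this case contributes at most $\alpha+\frac\alpha2\log(1/\alpha)$ to the expectation of the second term of \eqref{eq: split}.

Suppose $\br>m/2$. Then $k>m/3$ by \eqref{eq: horizon}. Let $A=m\alpha/n\geq a$. If $m-n\geq m/3$, then $a\geq a_{k\wedge(m-n),n}\geq A/3$. Otherwise $A<3\alpha/2$, and $a\geq t_k>\alpha/3>2A/9$. In both cases $\FDP\leq\alpha\M(a)\leq\frac92\alpha\M(A)$, which has expectation at most $\frac92\alpha$. Adding the three contributions proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: fixed level}]
Fix $\lambda$ with $1/2<\lambda<1/(2-\alpha)$, and $0<\theta<1$ with $\theta^2\lambda>1/2\geq4\alpha$. For a large integer $K$, define $x$, $y$, $z$, $\delta$ and $\nu$ by
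\[
x=\lambda/K,\qquad y=1-K^{-3},\qquad z=\alpha x/y,\qquad \nu=(1-\delta)z,\qquad\delta+\nu=x.
\]
As $K\to\infty$, we have $\nu=\alpha x+o(1/K)$ and $\delta=(1-\alpha)x+o(1/K)$. For large $K$, therefore,
\begin{equation} \label{eq: parameters}
\theta x>\nu\qquad\textrm{and}\qquad\theta x>2\nu/K+2\sqrt{\nu/K}.
\end{equation}

Take $m_1=\lfloor\delta m\rfloor$ false hypotheses. Draw $n$ independent uniform values for the true hypotheses, and keep those above $z$ as their p-values. Split the other $\bv$ true hypotheses, in order of index, into $K$ groups whose sizes differ by at most one. Draw one independent uniform value on $(0,z)$ for each group, and let $\T$ be the largest. The group that drew $\T$ gets p-value $\T$. All other groups get p-value $\T\U$, where $\U$ is a further independent uniform variable. The $i$th false hypothesis gets p-value $z\wedge t_{i+\bv+1}$ if this is at least $\T$, and p-value 0 otherwise.

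To check Assumption \ref{ass: RM}, consider the following larger filtration. For $t\geq z$ it contains the initial draws above $t$. For $t<z$ it also contains $\T\vee t$, $\T\U\vee t$ and, if $\T>t$, the group that drew $\T$. All p-values are adapted to it. We must show that a null p-value that is at most $t$ is conditionally uniform on $(0,t)$.

Let $t\leq z$. On $\{\T\leq t\}$, the group draws are independent and uniform on $(0,t)$. Given $\T$ and its group, each other draw has the same law as $\T\U$, so replacing it by $\T\U$ leaves its marginal law uniform. On $\{\T\U\leq t<\T\}$, the value $\T\U$ is conditionally uniform on $(0,t)$. For $t>z$, the claim follows from the case $t=z$ and the independence of the initial draws.

Now fix $K$ and let $m\to\infty$. We have $\bv/m\to\nu$ in probability. Uniformly in $z\leq t\leq1$, the proportion of p-values at most $t$ tends to $\delta+(1-\delta)t$. This limit is less than $t/\alpha$, because $\delta+(1-\delta)z=x<z/\alpha$. So, with probability tending to one, no p-value above $z$ meets its critical value in the definition of $\bb'$, and $t_{m_1+\bv+1}<z$. These statements involve only the initial draws.

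Fix $\varepsilon>0$ and suppose $\theta\alpha x<\T<(1-\varepsilon)\alpha x$. Define $r$ by $t_{r+1}<\T\leq t_{r+2}$, and let $j$ be the size of the group that drew $\T$. By \eqref{eq: parameters}, for large $m$ and $\bv/m$ close to $\nu$, we have $\bv\leq r\leq m_1+\bv$ and $r\geq2j+2\sqrt{m(j+2)}$. The sorted p-values start with $r-\bv$ zeros, $\bv-j$ copies of $\T\U$, and $j$ copies of $\T$. They continue with $t_{k+1}$ at rank $k$, for $r<k\leq m_1+\bv$. By \eqref{eq: miss}, $\bb'\leq r-j$.

With conditional probability $t_{r-j}/\T$ we also have $\T\U\leq t_{r-j}$. Then $\bar\br\geq r$ by Lemma \ref{lem: gain}, so all $\bv$ small null p-values are rejected. By \eqref{eq: size}, $\FDP\geq\bv(1-x)/(r-j)$. Averaged over $\U$, the FDP is thus at least $(1-x)\alpha\bv/(m\T)$. Since $\T$ has density $Kt^{K-1}/z^K$, letting $m\to\infty$ and then $\varepsilon\to0$ gives
\begin{align*}
\liminf_{m\to\infty}\FDR&\geq(1-x)\alpha\nu\int_{\theta\alpha x}^{\alpha x}\frac{Kt^{K-2}}{z^K}\,dt\\
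&=\alpha(1-x)(1-\delta)\frac K{K-1}\,y^{K-1}(1-\theta^{K-1})\\
&=\alpha\Big(1+\frac{1-(2-\alpha)\lambda}K+o(1/K)\Big).
\end{align*}
This exceeds $\alpha$ if $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: one}]
Let $m$ be large, and take $\ell=\lceil\sqrt m\rceil$ false hypotheses. For $\sqrt\ell<k<\ell$, choose probabilities $w_k\leq n\alpha/((m-1)(k-1))$ that sum to 1. This is possible because the sum of the upper bounds tends to infinity.

With probability $w_k$, assign the p-values as follows. A uniformly chosen set of $k-1$ true hypotheses gets $k\alpha/(m-1)$. One false hypothesis gets 0, and $\ell-k$ others get $\ell\alpha/(m-1)$. All remaining p-values are 1. A null p-value takes each value $k\alpha/(m-1)$ with probability at most $\alpha/(m-1)$, so it is valid.

At a level $q<\alpha'$, BH rejects only the zero. At a level $\alpha'\leq q<1$, it rejects exactly the $\ell$ p-values that are at most $\ell\alpha/(m-1)$. Its FDR is then at most $n\alpha/(m-1)\leq\pi_0q$.

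For closed BH, $k^2<m$ gives $k(m-1)/(m-k)<k+1$. So $r_{k,s}=k$ and $a_{k,s}\geq k\alpha/(m-1)$ for all $s<m$. Thus $k$ is its own witness at these steps, and rank 1 is a witness at step $m$. On the other hand, $\ell^2\geq m$ and Lemma \ref{lem: horizons}(ii) give $r_{\ell,m-1}>\ell$, so $a_{\ell,m-1}<\ell\alpha/(m-1)$. By Theorem \ref{thm: Goeman}(i), and because $\alpha'<1$, no rank above $k$ meets its threshold at step $m-1$. Hence $\bar\br=k$, and $\FDP=1-1/k>1-1/\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: limit}]
First, the method makes exactly one rejection at $(t_1,1,\ldots,1)$. It makes at least one because it contains BH. The point mass at this vector, with only the first hypothesis false, satisfies Assumption \ref{ass: MSC}. A second rejection would give $\FDR\geq1/2>\alpha$ there.

Fix a vector $p$ at which BH makes $b\geq1$ rejections and the method makes $r>b$. Let $n=m-b$ and $q_i=p_{(b+i)}$, so that $q_i>t_{b+i}$ for $1\leq i\leq n$. Let $w$ be the minimum of $1-n\alpha/m$ and the numbers $n(q_i-t_1)/i$ with $q_i<1$. Take $b$ false and $n$ true hypotheses, with the following distribution.
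\begin{enumerate}
\item With probability $n\alpha/m$, a uniformly chosen true hypothesis has p-value $t_1$, and all other p-values are 1.
\item With probability $w$, the false hypotheses have p-values $p_{(1)},\ldots,p_{(b)}$, and the true ones have $q_1,\ldots,q_n$ in uniformly random order.
\item Otherwise, all p-values are 1.
\end{enumerate}
Let $t_1\leq t<1$, and suppose exactly $i$ of the $q$'s are at most $t$. A null p-value is then at most $t$ with probability $t_1+wi/n\leq t$, so the null p-values are valid. BH makes a false rejection only in the first case, so its FDR is $n\alpha/m$ and Assumption \ref{ass: MSC} holds. The method has FDR at least $n\alpha/m+w(r-b)/r$. Therefore
\begin{equation} \label{eq: budget}
w\,\frac{r-b}r\leq\frac{\alpha b}m.
\end{equation}
For $i\leq j$ we also have
\begin{equation} \label{eq: w}
\frac{n(q_i-t_1)}i>\frac{n\alpha(b+i-1)}{mi}\geq\frac{n\alpha(b+j-1)}{mj}.
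\end{equation}

For (i), take $j=n$ in \eqref{eq: w}. Since $1-n\alpha/m>\alpha$, we get $w>\alpha(m-1)/m$, and \eqref{eq: budget} gives $(r-b)/r<b/(m-1)$. As $(r-b)/r\geq1/(b+1)$, this requires $b(b+1)\geq m$.

For (ii), let $j=r-b$ and first replace $q_{j+1},\ldots,q_n$ by 1. This leaves $b$ unchanged and does not reduce the number of rejections of the method, so \eqref{eq: budget} holds with the new $w$. Suppose $w<1-n\alpha/m$. Then \eqref{eq: w} and \eqref{eq: budget} give $n<br/(r-1)\leq b+1$, contradicting $b<m/2$. So $w=1-n\alpha/m$, and \eqref{eq: budget} rearranges to $j\leq\alpha b^2/((1-\alpha)m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: guarded}]
The last claim is Lemma \ref{lem: stepup}. For the FDR bound, assume $n\geq1$ and write $m_1=m-n$. If $\bb=0$, the guard fails and nothing is rejected. If $\bb\geq1$, let $\mathbf w$ be the number of true hypotheses rejected in addition to $\I_\bb$, and let $\mathbf f=|\I_\bb\setminus N|\leq m_1\wedge\bb$. Then
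\begin{equation} \label{eq: excess}
\FDP\leq1-\frac{\mathbf f}{\bb+\mathbf w}\leq\frac{\V(t_\bb)}\bb+\frac{m_1\wedge\bb}{\bb^2}\,\mathbf w.
\end{equation}
All additional rejections have p-values in $(t_\bb,u_\bb]$, and $u_k-t_k=\alpha k^2/m^2$.

Suppose Assumption \ref{ass: RM} holds. The first term of \eqref{eq: excess} is the FDP of BH, with expectation $\pi_0\alpha$. The second vanishes unless the guard holds. Being a step-up threshold, $\bt^+$ is a stopping time. For a possible value $t\leq u_m$ of $\bt^+$, let $h\geq1$ be the smallest integer with $u_h\geq t$. If $\bt^+=t$ and the guard holds, then $\bb\geq h$. So on $\{\bt^+=t\}$ the second term is at most
\[
\frac{m_1}{h^2}\big(\V(t)-\V(t\wedge t_h)\big).
\]
The conditional expectation of this bound given $\F_t$ is
\[
\frac{m_1n}{h^2}\,\M(t)\,(t-t\wedge t_h)\leq\frac{m_1n}{h^2}\,\M(t)\,(u_h-t_h)=\pi_0\pi_1\alpha\,\M(t).
\]
Since $\{\bt^+=t\}\in\F_t$, we may sum over $t$. This gives
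\[
\FDR\leq\pi_0\alpha+\pi_0\pi_1\alpha\,\E\M(\bt^+)=(1-\pi_1^2)\alpha.
\]

Suppose Assumption \ref{ass: PRDS} holds. By \eqref{eq: excess}, $\FDP\leq\sum_{i\in N}\phi_\bb(\p_i)$, where $\phi_0=0$ and
\[
\phi_k(x)=\frac1k\,1\{x\leq t_k\}+\frac{m_1\wedge k}{k^2}\,1\{t_k<x\leq u_k\}.
\]
Each $\phi_k$ is non-increasing. Fix $i\in N$. As $\{\bb\geq k\}$ is a decreasing event, $\P(\bb\geq k\mid\p_i=x)$ is non-increasing in $x$. Let $Q$ be the quantile function of $\p_i$, so that $Q(x)\geq x$ by validity. By the conditional quantile transform, $(\p_i,\bb)$ has the law of $(Q(\U),\kappa(\U,\U'))$. Here $\U$ and $\U'$ are independent and uniform, and $\kappa$ is non-increasing in its first argument. Fix $\U'$ and write $\kappa(x)=\kappa(x,\U')$. It suffices to show that
\begin{equation} \label{eq: integral}
\int_0^1\phi_{\kappa(x)}(x)\,dx\leq\frac\alpha m+\frac{m_1\alpha}{m^2},
\end{equation}
since $n$ times this bound is $(1-\pi_1^2)\alpha$.

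Let $A=\{x\in(0,1)\colon t_{\kappa(x)}<x\leq u_{\kappa(x)}\}$. If $A$ is not empty, let $k$ be the smallest value of $\kappa$ on $A$, taken at $x_0\in A$. Every $x\in A$ has $x>t_{\kappa(x)}\geq t_k$. It also has $x\leq u_k$, because either $\kappa(x)=k$, or $\kappa(x)>k$ and then $x<x_0\leq u_k$. So the integral over $A$ is at most $m_1(u_k-t_k)/k^2=m_1\alpha/m^2$. In the same way, the set $\{x\in(0,1)\colon x\leq t_{\kappa(x)}\}$ lies in $(0,t_k]$, where $k$ is now the smallest value of $\kappa$ on that set. The integral over it is at most $t_k/k=\alpha/m$. This proves \eqref{eq: integral}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: guard holds}]
Since $\gamma<1$, we have $F(t)>t/\alpha$ just to the left of $\alpha\beta$. Hence $\bb/m\geq\beta-o_\P(1)$, and $u_\bb\geq\alpha y_0-o_\P(1)$ with $y_0=\beta(1+\beta)$.

By concavity, $F(\alpha y)\leq\ell(y)=\beta+\gamma(y-\beta)$. Let $\psi(y)=2y/(2+y)$, so that $k/m=\psi(c_k/\alpha)+O(1/m)$ uniformly in $k$. The condition on $\gamma$ is equivalent to $\psi(y_0)>\ell(y_0)$, and it implies $\psi(2)=1>\ell(2)$. As $\psi-\ell$ is concave, there is an $\varepsilon>0$ with $\psi-\ell\geq\varepsilon$ on $[y_0-\varepsilon,2+\varepsilon]$. Also $c_m\to2\alpha$. So, with probability tending to one, no $k$ with $c_k\geq\alpha(y_0-\varepsilon)$ has $\p_{(k)}\leq c_k$, and $\bt^+<\alpha(y_0-\varepsilon)\leq u_\bb$. The guard then holds, and Lemma \ref{lem: stepup} applies.
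\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.

\bibitem[Benjamini et~al.(2006)]{BKY2006}
Benjamini, Y., A.~M. Krieger, and D. Yekutieli (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.

\bibitem[Blanchard and Roquain(2008)]{BR2008}
Blanchard, G. and E. Roquain (2008). Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics} 2, 963--992.

\bibitem[Dobriban(2026)]{Dobriban2026}
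Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Goeman(2026)]{Goeman2026}
Goeman, J. (2026). A uniform improvement of the Benjamini-Hochberg procedure via e-Closure. arXiv:2606.01854.

\bibitem[Guo and Rao(2008)]{GuoRao2008}
Guo, W. and M.~B. Rao (2008). On control of the false discovery rate under no assumption of dependency. \emph{Journal of Statistical Planning and Inference} 138, 3176--3188.

\bibitem[Heesen and Janssen(2015)]{HJ2015}
Heesen, P. and A. Janssen (2015). Inequalities for the false discovery rate (FDR) under dependence. \emph{Electronic Journal of Statistics} 9, 679--716.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini-Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Ramdas(2026)]{Ramdas2026}
Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

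\bibitem[Solari and Goeman(2017)]{SG2017}
Solari, A. and J.~J. Goeman (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. \emph{Biometrical Journal} 59, 776--780.

\bibitem[Storey et~al.(2004)]{STS2004}
Storey, J.~D., J.~E. Taylor, and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{Journal of the Royal Statistical Society, Series B} 66, 187--205.

\bibitem[Su(2018)]{Su2018}
Su, W.~J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[van~der Laan et~al.(2004)]{vdL2004}
van~der Laan, M.~J., S. Dudoit, and K.~S. Pollard (2004). Augmentation procedures for control of the generalized family-wise error rate and tail probabilities for the proportion of false positives. \emph{Statistical Applications in Genetics and Molecular Biology} 3, Article 15.

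\bibitem[Xu et~al.(2025)]{Xu2025}
Xu, Z., A. Solari, L. Fischer, R. de Heide, A. Ramdas, and J. Goeman (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

\end{thebibliography}

\end{document}
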